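\documentclass[letterpaper,onecolumn]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\hfill$\square$\par\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\HS}{\mathrm{HS}}

\title{An Exact Test for Spatial Uniformity of Oscillators\\ Coupled over Independent Random Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a spatially uniform oscillation of a large compartmental ODE model is linearly stable if each component diffuses over its own random graph. The Laplacians do not commute, so the classical master stability function does not apply. We assume that the vector field is analytic, that every component diffuses, and that the graphs are independent uniformly random regular graphs, of fixed degrees at least three, on an even number of vertices. We prove that the largest transverse Floquet exponent of any periodic orbit or equilibrium converges in probability as the network grows, and we characterize the limit by a fixed-point equation posed on a single compartment. The sign of the limit, when nonzero, decides local stability for almost all large networks, at any coupling strength. For equilibria the test has one scalar unknown per component, and for weak coupling the exponent has an explicit leading term. We apply both forms to ring oscillators.
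\end{abstract}

\section{Introduction}
When all components of identical oscillators are coupled over one graph, the Laplacian eigenvectors split the linearized network into systems the size of one oscillator. This is the master stability function of Pecora and Carroll \cite{PC}. In circuits and ecological networks, however, different components often travel over different graphs. Shafi \cite{Shafi}, extending Arcak \cite{Arcak}, gave Lyapunov inequalities that guarantee spatial uniformity in this setting. They are sufficient conditions, and they use only the algebraic connectivity of each graph.

No comparable exact reduction is available for these \emph{multiplex} networks. Decoupling requires commuting Laplacians or other special structure \cite{Sorrentino}. In general one integrates a system whose dimension grows with the network \cite{delGenio,Ritchie}, or uses perturbative and mean-field approximations \cite{Asllani,Kouvaris,delGenio2}.

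In Section 2 we state an exact reduction for large networks of independent random regular graphs. It concerns linear stability of periodic orbits and equilibria of analytic systems in which every component diffuses. The upper bound on the Floquet exponent follows from the strong convergence theorem of Bordenave and Collins \cite{BC}. The main contribution is the matching lower bound. Norm convergence does not give it, since a nonnormal matrix can amplify perturbations for a very long time without having an unstable eigenvalue. Limiting eigenvalue distributions have recently been obtained for random regular digraphs \cite{HH} and for polynomials in Gaussian matrices \cite{CKMYZ}. A monodromy matrix is not a polynomial in the Laplacians, and lower bounds on a spectral radius do not survive approximation, so we proceed differently.

In Section 3 we study the dynamics on the infinite tree. The fixed-point equation is a time-periodic version of the usual tree recursion (compare \cite[Lemma 11]{BC}). The new step shows that the fastest growing response on the tree cannot remain exponentially localized. In Section 4 we deduce that long cycles make the trace of a high power of the finite monodromy matrix fluctuate too much for all its eigenvalues to be small. Here we use the polynomial method of Chen, Garza-Vargas, Tropp and van Handel \cite{CGTV}. Limit laws for traces of fixed powers were used in \cite{BCG,CLZ} to bound spectral radii from above; we need powers of order $\log N$. Section 5 gives simpler forms of the test, Section 6 treats ring oscillators, and Section 7 concludes.

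\section{Spatial uniformity over independent random graphs}
Consider $N$ compartments with states $x_i\in\mathbb R^n$ and stacked state $X$:
\begin{equation}\label{model}
\dot X=[f(x_1)^T\ \ldots\ f(x_N)^T]^T-\Big(\sum_{k=1}^pL_k\otimes H_k\Big)X .
\end{equation}
Here $f$ is real analytic and $N$ is even. The $L_k$ are the Laplacians of independent, uniformly random, simple $d_k$-regular graphs on the compartments, which we call \emph{layers}. The degrees $d_k\ge3$ and the real matrices $H_k$ are fixed, and we assume
\begin{equation}\label{span}
I\in\operatorname{span}\{H_1,\ldots,H_p\}.
\end{equation}
The model of \cite{Shafi} has $p=n$ and $H_k=\omega_kE_k$, with $E_k=e_ke_k^T$. It satisfies (\ref{span}) when all edge weights $\omega_k$ are positive.

Let $x^*(t)$ be a periodic or constant solution of $\dot x=f(x)$. Scale time so that the period is $1$, and let $J(t)$ be the Jacobian along $x^*$. Let $P_N$ be the monodromy matrix of
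\[
\dot Y=\Big(I\otimes J(t)-\sum_kL_k\otimes H_k\Big)Y
\]
restricted to the transverse subspace $1_N^\perp\otimes\mathbb C^n$. Writing $\spr$ for spectral radius, put $\Lambda_N=\log\spr P_N$.

The test is posed on $\mathcal H=L^2([0,1],\mathbb C^n)$. For $z\ne0$ let
\[
B_zy=\dot y-J(t)y+\sum_kd_kH_ky,\qquad y(1)=z\,y(0).
\]
We seek Hilbert--Schmidt operators $G,F_1,\ldots,F_p$ on $\mathcal H$ such that
\begin{equation}\label{cavity}
G=\Big(B_z-\sum_kd_kH_kF_k\Big)^{-1},\qquad F_k=GH_k(I-F_k^2).
\end{equation}
To a solution we attach the submultiplicative sequence $\Theta_m$ and its growth rate $\theta$:
\begin{equation}\label{theta}
\Theta_m=\sum_{k_1,\ldots,k_m}d_{k_1}\prod_{i=2}^m(d_{k_i}-\delta_{k_{i-1}k_i})\,\|F_{k_1}\cdots F_{k_m}\|_{\HS}^2,\qquad \theta=\lim_{m\to\infty}\Theta_m^{1/m}.
\end{equation}

\begin{theorem}\label{main}
Under the assumptions above, $\Lambda_N\to\Lambda$ in probability as $N\to\infty$, where
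\[
e^{\Lambda}=\inf\{r>0:\ \text{for every $|z|>r$, (\ref{cavity}) has a solution with }\theta<1\}.
\]
\end{theorem}

Suppose that $x^*$ is a hyperbolic stable limit cycle or equilibrium of one compartment. The linearization principle then gives the following, with probability tending to one (whp). If $\Lambda<0$, all solutions of (\ref{model}) starting sufficiently near the uniform orbit satisfy $x_i-x_j\to0$ exponentially. If $\Lambda>0$, the uniform orbit is unstable.

\section{Linearized dynamics on the tree}
Let $\Gamma$ be the free product of $D=\sum_kd_k$ copies of $\mathbb Z_2$. Assign $d_k$ of the generators $g$ to layer $k$, and for these write $H_g=H_k$ and $F_g=F_k$. For a reduced word $w=g_1\cdots g_m$ put $|w|=m$ and $F_w=F_{g_1}\cdots F_{g_m}$. Then $\Theta_m=\sum_{|w|=m}\|F_w\|_{\HS}^2$.

A series $Q=\sum_wQ_ww$ with matrix or operator coefficients acts on vector-valued $\ell^2(\Gamma)$ by left convolution, with norm $\|Q\|$. We also use
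\[
\|Q\|_\kappa^2=\sum_we^{2\kappa|w|}\|Q_w\|_{\HS}^2 .
\]
Haagerup's inequality \cite{Haagerup} states that $\|Q\|\le C(m+1)\|Q\|_0$ if $Q$ is supported on words of length $m$. Hence $\|Q\|\le C_\kappa\|Q\|_\kappa$ for every $\kappa>0$.

Let $\Phi(t,t')$ be the transition operator of
\[
M(t)=J(t)-\sum_kd_kH_k+\sum_gH_g\,g .
\]
Put $P=\Phi(1,0)$ and $\rho=\spr P>0$. The Dyson series gives, for each $\kappa$,
\begin{equation}\label{ell1}
\sum_we^{\kappa|w|}\|\Phi(t,t')_w\|\le e^{K_\kappa|t-t'|},
\end{equation}
also for complex times in a fixed strip where $J$ is analytic. For $|z|>\rho$, the operator $T_z=B_z-\sum_gH_gg$ has an inverse $R(z)=\sum_wR_w(z)w$ with integral kernel
\begin{equation}\label{kernel}
\sum_{a\in\mathbb Z_{\ge0},\ a+t>t'}z^{-a}\,\Phi(a+t,t'),\qquad t,t'\in[0,1].
\end{equation}

\begin{lemma}\label{tree}
For $|z|>\rho$, (\ref{cavity}) has a solution, analytic in $z$, with $R_w=F_wG$. On compact sets of such $z$, $\Theta_m$ decays exponentially and uniformly. Conversely, if (\ref{cavity}) has a solution with $\theta<1$, then $z$ is not in the spectrum of $P$ and that solution is unique. In particular $e^\Lambda=\rho$.
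\end{lemma}

\begin{proof}
Given $r>\rho$, choose $a$ with $\|P^a\|<r^a$. By (\ref{ell1}), this inequality survives conjugation by the weight $e^{\kappa|\cdot|}$ for small $\kappa>0$. Thus $\|P^m\|_\kappa\le Cr^m$, and $\|R(z)\|_\kappa$ is bounded on compact subsets of $|z|>r$.

For large $|z|$, $B_z^{-1}$ has norm at most $1/(\log|z|-C)$ with respect to the equivalent norm $\||z|^{-t}y\|$. So $R=\sum_j(\sum_gK_gg)^jB_z^{-1}$ converges absolutely, where $K_g=B_z^{-1}H_g$. Read a string of generators from right to left as a walk on the tree. Let $F_g$ be the sum of $K_{g_1}\cdots K_{g_j}$ over the walks from the identity $e$ to $g$ that never return to $e$. It depends only on the layer of $g$. Cutting a walk at its last visits to the vertices of the geodesic gives $R_w=F_wG$, where $G=R_e$. The coefficients of $e$ and $g$ in $T_zR=I$ now give (\ref{cavity}).

The map $\zeta\mapsto\zeta/(1-\zeta^2)$ takes the unit disc conformally onto $\Omega=\mathbb C\setminus\{iy:y\in\mathbb R,\ |y|\ge\frac12\}$. If $\varphi$ is its inverse, then $F_k=\varphi(GH_k)$ for large $|z|$. Let $U$ be the unbounded component of the open set of $|z|>\rho$ where every $GH_k$ has spectrum in $\Omega$. The formula $F_k=\varphi(GH_k)$ extends $F_k$ to $U$, and $R_w=F_wG$ persists by analyticity.

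There are $d_k(d_k-1)^{m-1}$ words of length $m$ within layer $k$, and for each of them $R_wH_k=F_k^{m+1}(I-F_k^2)^{-1}$. Square summability forces $\spr F_k\le2^{-1/2}$. So on $U$ the spectrum of $GH_k$ stays in a fixed compact subset of $\Omega$. Spectra of compact operators vary continuously, so $U$ is relatively closed and equals $\{|z|>\rho\}$.

The first equation of (\ref{cavity}) holds on $U$ because $G$ is a right inverse of a Fredholm operator of index zero. The second gives $F_{wg}=R_wH_g(I-F_g^2)$ whenever $wg$ is reduced, and the decay of $\Theta_m$ follows.

Conversely, given a solution with $\theta<1$, the series $\sum_wF_wG\,w$ is bounded by Haagerup's inequality. It is a right inverse of $T_z$, since
\[
\Big(B_z-\sum_{h\ne g}H_hF_h\Big)F_g=H_g .
\]
Variation of constants shows that $z-P$ is surjective. It is therefore right invertible in $M_n(C_r^*(\Gamma))$, and invertible because this algebra has a faithful trace. Finally, $T_z^{-1}$ determines $G$ and $F_gG$, and $G$ has dense range.
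\end{proof}

The next lemma is the only place where (\ref{span}) and the analyticity of $J$ are used.

\begin{lemma}\label{deloc}
$\sup_{|z|>\rho}\theta(z)=1$.
\end{lemma}

\begin{proof}
Suppose that $\sup\theta<\theta_1<1$, and fix $\kappa>0$ with $e^{2\kappa}\theta_1<1$. We will bound a $j$-fold time integral of $\Phi$ by less than its known value. Constants $C$ and $c$ without subscripts do not depend on $z$, $j$ or the parameters introduced below.

\emph{Step 1: a uniform bound.} Define a norm on $\mathcal H$ by
\[
|v|_z^2=\sum_w\theta_1^{-|w|}\|F_wv\|^2 .
\]
By submultiplicativity and continuity of $\Theta_m$, it is equivalent to $\|v\|$ uniformly on each circle $|z|=r>\rho$. Concatenating two layer sequences in (\ref{theta}) loses at most a factor $d_k/(d_k-1)\le3/2$ in the product of their multiplicities. Hence
\[
\sum_{|w|=m}|F_wv|_z^2\le\tfrac32\,\theta_1^m|v|_z^2 .
\]
Words within one layer give $|F_k^m|_z\le C2^{-m/2}$, so $GH_k=F_k(I-F_k^2)^{-1}$ has norm at most $C$. By (\ref{span}), so does $G$. Therefore
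\begin{equation}\label{column}
\sum_we^{2\kappa|w|}|R_wv|_z^2\le C|v|_z^2 .
\end{equation}

Let $\odot$ multiply coefficients while keeping the group variables separate. Extend $\|\cdot\|_\kappa$ to series on $\Gamma^{j+1}$ using the weight $e^{\kappa\sum|w_i|}$. Iterating (\ref{column}), with the Hilbert--Schmidt norm on the last factor, gives $\|R^{\odot(j+1)}\|_\kappa\le C_rC^j$ on $|z|=r$. For an integer $T$, the coefficient of $z^{-T}$ in this product has kernel
\[
\Psi(t,t')=\int_{t'<t_j<\cdots<t_1<T+t}\Phi(T+t,t_1)\odot\Phi(t_1,t_2)\odot\cdots\odot\Phi(t_j,t')\,dt_1\cdots dt_j .
\]
By Cauchy's estimate we can fix $t,t'\in[0,1]$ such that $\Psi=\Psi(t,t')$ satisfies
\begin{equation}\label{up}
\|\Psi\|_\kappa\le C_rC^jr^T .
\end{equation}

Let $\mathfrak m$ be the linear map that multiplies the $j+1$ group variables. Then $\mathfrak m\Psi=(T+t-t')^j\Phi(T+t,t')/j!$. By (\ref{ell1}), words longer than a constant times $T$ contribute negligibly to $P^T$. Haagerup's inequality and $\|P^T\|\ge\rho^T$ thus give, for large $T$,
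\begin{equation}\label{low}
\|\mathfrak m\Psi\|_0\ge c\,T^{-2}\rho^T\,\frac{(T-1)^j}{j!}.
\end{equation}

\emph{Step 2: multiplying a tensor of low rank.} We claim that if each matrix entry of $Y$ is a sum of at most $\mathfrak r$ elementary tensors on $\Gamma^{j+1}$, then
\begin{equation}\label{rank}
\|\mathfrak mY\|_0\le\mathfrak r\,C^j\|Y\|_\kappa\qquad(j\ge1).
\end{equation}
Reduce $w_0\cdots w_j$ from left to right. Fix the lengths $l_i=|w_i|$, the number $c_i\le l_i$ of letters of $w_i$ that cancel when it is appended, and the at most $2j$ letters at which these cancellations stop. Fixing lengths and letters projects each variable separately, so it does not increase the rank. On this piece, $\mathfrak m$ contracts letters along a fixed noncrossing pairing, and the unpaired letters spell the output.

Join two variables if they contain paired letters. The resulting graph is outerplanar, hence $3$-colorable. Group the variables by color. The piece is then a three-factor tensor of rank at most $\mathfrak r$, hence a sum of at most $\mathfrak r^2$ orthogonal elementary tensors. Their norms sum to at most $\mathfrak r$ times the norm of the piece. On an elementary tensor the contraction has the form
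\[
\sum_{a,b,c}y_1(a,b,o_1)\,y_2(b,c,o_2)\,y_3(c,a,o_3).
\]
By Cauchy--Schwarz, its $\ell^2$ norm in $(o_1,o_2,o_3)$ is at most $\|y_1\|\|y_2\|\|y_3\|$. Summing over the pieces costs at most $D^{2j}\big(\sum_l(l+1)e^{-\kappa l}\big)^{j+1}$, which proves (\ref{rank}).

\emph{Step 3: $\Psi$ is close to a tensor of low rank.} With $\tau_0=t$ and $\tau_{j+1}=t'$, formula (\ref{kernel}) gives
\[
\Psi=\int_{[0,1]^j}\Xi(\tau)\,d\tau,\qquad
\Xi(\tau)=\sum_{a_0+\cdots+a_j=T}\ \bigodot_{i=0}^j\Phi(a_i+\tau_i,\tau_{i+1}).
\]
Here $a_i\ge0$, and $a_i\ge1$ if $\tau_i\le\tau_{i+1}$. These order relations split the cube into at most $2^{j+1}$ polytopes. The value $\Xi(\tau)$ is the coefficient of $x^T$ in a $\odot$-product of $j+1$ polynomials in $x$ of degree at most $T$. Extracting it with roots of unity shows that its entries have rank at most $n^j((j+1)T+1)$.

Fix $\epsilon>0$. Cauchy's estimate for $R$, together with (\ref{ell1}), gives $\|P^a\|_\kappa\le C_\epsilon(\rho e^\epsilon)^a$. Also $\Phi(a+\tau,\tau')=\Phi(\tau,0)P^a\Phi(0,\tau')$. Let $\|\cdot\|_\pi$ be the projective tensor norm built from $\|\cdot\|_\kappa$. On each polytope, $\Xi$ is the restriction of a function holomorphic on a fixed product of ellipses around $[0,1]$, where
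\[
\|\Xi\|_\pi\le C_\epsilon^{\,j}\binom{T+j}{j}(\rho e^\epsilon)^T .
\]
Truncating its Chebyshev series at total degree $q$ leaves an error at most $C^je^{-cq}$ times this bound.

By Tchakaloff's theorem \cite{BT}, each polytope has a quadrature rule with positive weights and at most $\binom{q+j}{j}$ nodes that is exact in total degree $q$. Applying these rules, we obtain $\Psi=Y+Z$, where the entries of $Y$ have rank at most $\mathfrak r$ and
\[
\mathfrak r=C^jT\binom{q+j}{j},\qquad \|Z\|_\pi\le C_\epsilon^{\,j}\binom{T+j}{j}(\rho e^\epsilon)^Te^{-cq}.
\]
We have $\|Z\|_\kappa\le\|Z\|_\pi$ and, by Haagerup's inequality, $\|\mathfrak mZ\|_0\le C^j\|Z\|_\pi$. Hence (\ref{rank}) yields
\[
\|\mathfrak m\Psi\|_0\le\mathfrak r\,C^j(\|\Psi\|_\kappa+\|Z\|_\pi).
\]

Take $j=\lfloor\delta T\rfloor$ and $q=\lfloor AT\rfloor$ with $0<\delta\le A<1$. Insert (\ref{up}) and (\ref{low}), take $T$-th roots, let $T\to\infty$, and then let $r\downarrow\rho$. The result is
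\[
(e/\delta)^\delta\le(CA/\delta)^\delta\max\big\{1,\ (C_\epsilon/\delta)^\delta e^{\epsilon-cA}\big\}.
\]
Choose $A$ with $CA<e$, then $\epsilon=cA/2$, and then $\delta$ so small that the maximum equals $1$. This is a contradiction.
\end{proof}

\section{Convergence of the Floquet exponent}
For even $N$ and $d\ge3$, a uniform $d$-regular graph is contiguous to the union of $d$ independent uniform perfect matchings conditioned to be simple \cite[Section 4]{Wormald}. The conditioning event has probability bounded away from zero, and contiguity passes to independent products. It therefore suffices to prove the theorem when each generator $g$ is replaced by an independent uniform perfect matching $\sigma_g$. Then $P_N$ is the transverse part of $P(\sigma)$.

We use \cite[Theorem 3]{BC}: for every finitely supported $Q$, the norm of $Q(\sigma)$ on the transverse subspace converges in probability to $\|Q\|$. As usual, this holds with matrix coefficients and extends to absolutely summable series. Applied to $P^a$ for large fixed $a$, it gives
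\begin{equation}\label{upper}
\spr P_N\le\rho+\epsilon\quad\text{whp, for every }\epsilon>0 .
\end{equation}

We turn to the lower bound. Let $\|\cdot\|_{\max}$ be the norm of the full algebra $M_n(C^*(\Gamma))$, which dominates the norm in every unitary representation. Define the submultiplicative norms
\[
\|Q\|_{(\nu)}=\inf\Big\{\sum_i(1+\deg Q_i)^\nu\|Q_i\|_{\max}:\ Q=\sum_iQ_i,\ Q_i\text{ finitely supported}\Big\},
\]
where $\deg$ is the largest word length in the support. Put $Y_N(Q)=\Tr Q(\sigma)-N\tr Q_e$.

\begin{lemma}\label{moments}
For $Q_1,\ldots,Q_h$ with finite norms $\|\cdot\|_{(4h+4)}$, the moments $\psi_N=\mathbb E\prod_iY_N(Q_i)$ have a limit $\psi$, and
\[
|\psi|+N|\psi_N-\psi|\le C_h\prod_i\|Q_i\|_{(4h+4)} .
\]
\end{lemma}

\begin{proof}
We follow the method of \cite{CGTV}. By multilinearity, assume $\|Q_i\|_{\max}\le1$ and $\sum_i\deg Q_i\le q$, with $q\ge1$. Expand $\psi_N$ over closed walks reading nontrivial reduced words, and group the walks by the labelled graph they cover. For $N\ge2q$, a graph with $v$ vertices and $e_g$ edges labelled $g$ contributes a constant times
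\[
N(N-1)\cdots(N-v+1)\Big/\prod_g\prod_{i=1}^{e_g}(N-2i+1).
\]
The walks do not backtrack, so no component is a tree and $v\le\sum_ge_g$. Thus $\psi_N=\alpha(1/N)/\beta(1/N)$, where
\[
\beta(x)=\prod_{i\le q}(1-(2i-1)x)^D
\]
and $\alpha$ is a polynomial of degree at most $Dq$.

Since $|Y_N(Q_i)|\le2nN$, the polynomial $x^h\alpha(x)$ is bounded by $C_h$ at the points $1/N$ with $N\ge2q$ even. In $[0,b]$, where $b=c_hq^{-2}$, these points have spacing $O(b^2)$. For small $c_h$, Markov's inequality for polynomials shows that $x^h\alpha$ is bounded by $C_h$ on all of $[0,b]$. Its $i$-th derivative there is then $O(q^{4i})$ for $i\le h+1$. Hence $|\alpha(0)|\le C_hq^{4h}$ and $|\alpha(x)-\alpha(0)|\le C_hq^{4h+4}x$ on $[0,b]$.

As $|1-\beta(x)|\le Dq^2x$, the claim follows for $N\ge1/b$. For smaller $N$ it follows from $|\psi_N|\le(2nN)^h$.
\end{proof}

The norm $\|P^\ell\|_{\max}$ may grow faster than $\rho^\ell$. We correct this with a cutoff.

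\begin{lemma}\label{cutoff}
For each $\epsilon>0$ there are elements $Q^{(\ell)}$ with real coefficients such that $\|Q^{(\ell)}\|_{(\nu)}\le C_\nu(\rho e^\epsilon)^\ell$ for every $\nu$, and $Q^{(\ell)}=P^\ell$ on $\ell^2(\Gamma)$. Moreover, whp the transverse part of $Q^{(\ell)}(\sigma)$ equals $P_N^\ell$ for all $\ell$.
\end{lemma}

\begin{proof}
Choose $a$ with $\|P^a\|<(\rho e^\epsilon)^a$, and a truncation $P_0$ close to $P^a$ in $\|\cdot\|_{\max}$. Take a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ near $[0,\|P_0\|^2]$ and vanishing slightly further to the right. We can arrange that $S=P^a\chi(P_0^*P_0)$ has $\|S\|_{\max}<(\rho e^\epsilon)^a$. The cutoff is the identity on $\ell^2(\Gamma)$, and whp on the transverse subspace.

By (\ref{ell1}) and the rapid decay of the Chebyshev coefficients of $\chi$, all norms $\|S\|_{(\nu)}$ are finite. Write $S=S_0+S_1$, with $S_0$ finitely supported and $\|S_0\|_{\max}+\|S_1\|_{(\nu)}<(\rho e^\epsilon)^a$. Expanding the power gives
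\[
\|S^i\|_{(\nu)}\le(1+i\deg S_0)^\nu(\|S_0\|_{\max}+\|S_1\|_{(\nu)})^i .
\]
Set $Q^{(\ell)}=S^{\lfloor\ell/a\rfloor}P^{\ell\bmod a}$.
\end{proof}

We next identify the limit of $Y_N$. A \emph{type} is a cyclically reduced word $u$ of length $m\ge2$, taken up to rotation and the reversal $u\mapsto\bar u$. Let $\mu_u$ be the number of words of that type divided by $2m$.

The numbers of cycles of given types in the union of the matchings converge jointly to independent Poisson variables $Z_u$ with means $\mu_u$. This is the standard factorial moment computation (compare \cite{Nica,Wormald}). The count in Lemma \ref{moments} also shows that whp no connected subgraph of a given size has two cycles. So every closed walk reading a fixed cyclically reduced word winds around a single cycle. Words conjugate to a generator have no fixed points.

Let $a_u(Q)$ be the sum of $\tr Q_w$ over all $w$ conjugate to the word $u$, divided by the number of distinct rotations of $u$. It follows that, in law,
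\begin{equation}\label{poisson}
Y_N(Q)\to\sum_{\text{types }u}b_u(Q)Z_u,\qquad b_u(Q)=|u|\sum_{i\ge1}\big(a_{u^i}(Q)+a_{\bar u^i}(Q)\big).
\end{equation}
This holds jointly for finitely supported $Q$. It extends to $Q=P^\ell$ by truncation, using (\ref{ell1}) and Lemma \ref{moments}.

\begin{lemma}\label{genfun}
For large $|z|$,
\begin{equation}\label{beta}
\beta_u(z):=\sum_{\ell\ge1}\frac{b_u(P^\ell)}{\ell z^\ell}=\sum_{i\ge1}\frac{\Tr F_u^i+\Tr F_{\bar u}^i}{i}.
\end{equation}
In particular, $b_u(P^\ell)$ depends only on the sequence of layers of $u$.
\end{lemma}

\begin{proof}
Fix a conjugacy class $[u]$, and put $m=|u|$. We first show that
\begin{equation}\label{dyson}
\sum_{\ell\ge1}\frac1{\ell z^\ell}\sum_{w\in[u]}\tr(P^\ell)_w=\sum_j\frac1j\sum_{g_1\cdots g_j\in[u]}\Tr(K_{g_1}\cdots K_{g_j}).
\end{equation}
In the Dyson series on the left, the term of order $j$ is an integral over configurations of $j$ labelled points on the circle $\mathbb R/\ell\mathbb Z$. On the right, the coefficient of $z^{-\ell}$ in the sum of traces is the same integral with one marked point in $[0,1)$. Averaging over integer shifts replaces the marking by the factor $j/\ell$. This proves (\ref{dyson}).

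Repeat a string $g_1\cdots g_j\in[u]$ periodically. The resulting walk drifts along a geodesic, and each period contains exactly $m$ last exits from vertices of that geodesic. Starting at one of these exits decomposes the string into $m$ walks of the kind defining $F_g$, which spell a rotation of $u$. Each such concatenation comes from exactly $j$ marked strings. Thus $m$ times (\ref{dyson}) equals $\Tr F_u$ times the number of distinct rotations of $u$. That is,
\[
\sum_\ell\frac{a_u(P^\ell)}{\ell z^\ell}=\frac{\Tr F_u}{m}.
\]
Apply this to $u^i$ and $\bar u^i$ and sum over $i$.
\end{proof}

\begin{lemma}\label{variance}
There is $c_0>0$ such that for every $\epsilon>0$ there is $K$ with the following property. For all large $m_0$, there are $m\in[m_0,m_0+K]$ and $\ell\in[c_0m,Km]$ with
\[
\sum_{|u|=m}\mu_u\,b_u(P^\ell)^2\ge e^{-\epsilon m}\rho^{2\ell}.
\]
\end{lemma}

\begin{proof}
Assume $\epsilon<1/10$. By Lemma \ref{deloc}, fix $|z|>\rho$ with $\theta=\theta(z)>e^{-\epsilon/2}$. Below, $\|\cdot\|_\mu$ is the $\ell^2(\mu)$ norm over types of length $m$.

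At least $2^m$ reduced words share each layer sequence, so $\|F_u\|_{\HS}^2\le2^{-m}\Theta_m$. On a fixed compact annulus in $\{|z|>\rho\}$, and for large $m$, the right side of (\ref{beta}) therefore converges and is bounded in $\|\cdot\|_\mu$ uniformly in $m$. The terms with $i\ge2$ contribute $O(2^{-m/2})$. By analytic continuation, (\ref{beta}) holds on such an annulus.

For the term $i=1$, put $\hat F_g=F_g\oplus F_g^T$, and let $\mathcal B$ have the blocks
\[
\mathcal B_{gh}=1_{g\ne h}\,\hat F_g\otimes\overline{\hat F_g}.
\]
This operator is Hilbert--Schmidt, and
\[
\|\Tr F_u+\Tr F_{\bar u}\|_\mu^2=\frac1{2m}\Tr\mathcal B^m .
\]
One direct summand of $\mathcal B$ is the map $(X_g)\mapsto(F_g\sum_{h\ne g}X_hF_g^*)$. Iterating it on $(F_gF_g^*)$ shows that $\Theta_{m+2}\le C\|\mathcal B^m\|$, so $\spr\mathcal B\ge\theta$.

By Lidskii's theorem, $\Tr\mathcal B^m$ is the sum of the $m$-th powers of the eigenvalues. Finitely many eigenvalues have maximal modulus, and their $m$-th powers all have arguments near zero on a set of $m$ with bounded gaps. For large $m$ in this set, $\Tr\mathcal B^m\ge\theta^m/2$, and hence
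\[
\|\beta(z)\|_\mu\ge\theta^{m/2}/(3\sqrt m).
\]

Now consider the series in $\ell$ in (\ref{beta}). By (\ref{ell1}), $\|b(P^\ell)\|_\mu\le Cme^{K_1\ell-m}$. So the terms $\ell<c_0m$ contribute $O(me^{-m/2})$, for a constant $c_0$ independent of $z$. Cauchy's estimate on a circle of radius $r\in(\rho,|z|)$ shows that the terms $\ell>Km$ contribute $O((r/|z|)^{Km})$, which is $O(e^{-m})$ for large $K$. Some $\ell\in[c_0m,Km]$ therefore satisfies
\[
\rho^{-\ell}\|b(P^\ell)\|_\mu\ge c\,\theta^{m/2}m^{-3/2},
\]
and this exceeds $e^{-\epsilon m/2}$ for large $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{tree} and (\ref{upper}), it remains to rule out that, for some $0<r<\rho$ and $\delta>0$,
\begin{equation}\label{bad}
\mathbb P(\spr P_N\le r)\ge\delta\quad\text{for infinitely many }N.
\end{equation}

Fix a large integer $m_1$, depending only on $\delta$, and call a type \emph{short} if its length is at most $m_1$. The relation (\ref{poisson}) between words and types is triangular with respect to length. So for each short $u$ there is a finitely supported real element $I_u$ such that $Y_N(I_u)$ equals the number of cycles of type $u$, whp. Let $Z^N=(Y_N(I_u))_{u\text{ short}}$ and $Z=(Z_u)_{u\text{ short}}$.

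Fix $h\ge2$, and put $\eta=1/(4h)$ and $C_1=3/(c_0\log(\rho/r))$. Apply Lemma \ref{variance} with $\epsilon=\eta/C_1$ and $m_0=\lceil C_1\log N\rceil$. For large $N$ we obtain $\ell=O(\log N)$ such that, with $b_u=\rho^{-\ell}b_u(P^\ell)$,
\[
(r/\rho)^\ell\le N^{-3},\qquad V:=\sum_{u\text{ not short}}\mu_ub_u^2\ge N^{-2\eta}.
\]
Next apply Lemma \ref{cutoff} with a parameter so small that $\|\rho^{-\ell}Q^{(\ell)}\|_{(4h+4)}\le CN^\eta$.

For this fixed $\ell$, let the network size $N'$ tend to infinity. Whp, $Y_{N'}(Q^{(\ell)})$ differs from $Y_{N'}(P^\ell)$ by a constant independent of $N'$, which comes from the uniform subspace. Its moments of all orders are bounded by Lemma \ref{moments}. So its limiting moments, jointly with the short cycle counts, are given by (\ref{poisson}) up to that constant. The second moment bound gives $|b_u|\le CN^\eta$ for short $u$. Define
\[
Q=\rho^{-\ell}Q^{(\ell)}-\sum_{u\text{ short}}b_uI_u,\qquad W=V^{-1/2}\sum_{u\text{ not short}}b_u(Z_u-\mu_u).
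\]
The limit of $(Y_{N'}(Q),Z^{N'})$ is $(\sqrt V\,W+\gamma,Z)$, for a constant $|\gamma|\le CN^\eta$. The variable $W$ is independent of $Z$.

Return to size $N$, and put $W_N=(Y_N(Q)-\gamma)/\sqrt V$. By Lemma \ref{moments}, the joint moments of $(W_N,Z^N)$ of order at most $h$ differ from those of $(W,Z)$ by
\[
O(N^{2h\eta-1})=O(N^{-1/2}).
\]
On the event in (\ref{bad}), however, $\rho^{-\ell}|\Tr P_N^\ell|\le nN^{-2}$. So there is a deterministic affine function $\phi_N$ such that
\begin{equation}\label{rigid}
\mathbb P\big(|W_N-\phi_N(Z^N)|\le1/N\big)\ge\delta-o(1).
\end{equation}

To contradict this, we show that $W$ is close to a Gaussian. At least $2^{m-1}$ cyclically reduced words share each layer sequence of length $m$. By Lemma \ref{genfun} they share the coefficient $b_u$, and their total Poisson mean is at least $2^{m-1}/(2m)$. Thus, for $u$ not short,
\[
b_u^2/V\le m_12^{2-m_1}.
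\]
For $m_1$ large, all cumulants of $W$ are bounded by $1$. The Berry--Esseen theorem also puts the distribution function of $W$ within $\delta/6$ of the standard Gaussian one.

For each $h$, choose $N=N_h$ in (\ref{bad}) so large that all the errors above are at most $1/h$. Let $h\to\infty$ along a subsequence on which $W$ converges in law to some $W_\infty$, and $\phi_N(y)$ converges in $[-\infty,\infty]$ for every integer vector $y$. The cumulant bound shows that $(W_\infty,Z)$ is determined by its moments. Hence $(W_N,Z^N)$ converges in law to this independent pair.

Every atom of $W_\infty$ has mass at most $\delta/3$, and $Z^N$ is integer-valued whp. The upper limit of the probability in (\ref{rigid}) is therefore at most $\delta/3$, a contradiction.
\end{proof}

\section{Checking the condition}
At an equilibrium the test becomes algebraic.

\begin{corollary}\label{equil}
Let $J$ be constant and $H_k=\omega_kE_k$ with $\omega_k>0$. Then $\Lambda$ is the infimum of the real $s_0$ such that, whenever $\operatorname{Re}s>s_0$, the equations
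\[
G=\Big(sI-J+\sum_kd_k\omega_k(1-\zeta_k)E_k\Big)^{-1},\qquad \zeta_k=\omega_k(1-\zeta_k^2)G_{kk}
\]
have a solution $\zeta\in\mathbb C^n$ for which the $n\times n$ matrix with entries
\[
(d_l-\delta_{kl})\,\omega_l^2\,|1-\zeta_l^2|^2\,|G_{kl}|^2
\]
has spectral radius less than $1$.
\end{corollary}

\begin{proof}
Repeat the proof of Lemma \ref{tree} with $\mathcal H=\mathbb C^n$ and with $sI-J+\sum_kd_kH_k$ in place of $B_z$. It characterizes the spectral abscissa of $M$, which equals $\log\rho$. For a solution with $\theta<1$, the matrices $F_k$ and $GH_k$ commute, so $F_k=F_kE_k$. With $\zeta_k=(F_k)_{kk}$ we get $F_k=\omega_k(1-\zeta_k^2)GE_k$. Substitution in (\ref{cavity}) and (\ref{theta}) gives the stated equations and matrix, and the substitution can be reversed.
\end{proof}

For weak coupling, the leading term is explicit.

\begin{corollary}\label{weak}
Suppose that $\dot y=J(t)y$ has the simple multiplier $1$ and that its other multipliers lie inside the unit circle. Let $v$ and $v^*$ be periodic solutions of this equation and its adjoint, with $v^{*T}v=1$. Put $\pi_k=\int_0^1v^{*T}H_kv\,dt$. If each $H_k$ is replaced by $\epsilon H_k$, then
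\[
\lim_{\epsilon\downarrow0}\frac{\Lambda}{\epsilon}=-\sum_kd_k\pi_k+\min_{t\ge0}\Big\{2t+\sum_kd_k\Big(\sqrt{t^2+\pi_k^2}-t\Big)\Big\}.
\]
\end{corollary}

\begin{proof}
The Riesz projection near $1$ block-diagonalizes $P$. The dominant block is $\hat P=1+\epsilon A+O(\epsilon^2)$, where $A=\sum_g\pi_g(g-1)$ is self-adjoint. Let $\lambda$ be the top of the spectrum of $A$. Taking norms gives $\Lambda\le\epsilon\lambda+O(\epsilon^2)$.

For the reverse bound, $|Q_e|\le\spr Q$ for every $Q\in C_r^*(\Gamma)$. Indeed, the trace $Q_e$ is invariant under similarity, and $\spr Q$ is the infimum of the norms of the elements similar to $Q$. Apply this to $\hat P^{\lfloor T/\epsilon\rfloor}\to e^{TA}$ and then let $T\to\infty$. This gives $\liminf\Lambda/\epsilon\ge\lambda$.

Since the tree is bipartite, $\lambda=-\sum_kd_k\pi_k+\|\sum_g\pi_gg\|$. The displayed minimum is the Akemann--Ostrand formula for this norm \cite{AO,Lehner}.
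\end{proof}

\section{Ring Oscillator Circuit Example}
Take the $n$-stage ring oscillator of \cite{Shafi} with identical stages:
\[
f(x)=-\eta x+\alpha\,\mathsf C\tanh(\beta x),\qquad \mathsf Cx=(-x_n,x_1,\ldots,x_{n-1})^T,
\]
where $\eta,\alpha,\beta>0$ and $\tanh$ acts entrywise. Couple each stage over its own random $d$-regular graph with edge weight $\omega$, and put $\gamma=\alpha\beta$.

At the origin, $J=-\eta I+\gamma\mathsf C$ and $\mathsf C^n=-I$. By uniqueness and symmetry, all $\zeta_k$ in Corollary \ref{equil} have a common value $\zeta$. With $b=s+\eta+\omega d(1-\zeta)$, we have $G=(bI-\gamma\mathsf C)^{-1}$, and the test at any coupling strength reduces to
\[
\zeta\,(b^n+\gamma^n)=\omega(1-\zeta^2)b^{n-1},
\]
\[
\omega^2|1-\zeta^2|^2\Big(d\sum_{i=0}^{n-1}\gamma^{2i}|b|^{2(n-1-i)}-|b|^{2(n-1)}\Big)<|b^n+\gamma^n|^2 .
\]

Now let $x^*$ be a hyperbolic stable limit cycle that $\mathsf C$ maps to itself. By symmetry, the integrals $\int_0^1v_k^*v_k\,dt$ all equal $1/n$. Corollary \ref{weak} gives, per unit time,
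\[
\Lambda=-\omega\Big(d-\frac{2\sqrt{nd-1}}{n}\Big)+o(\omega).
\]
Thus, for each sufficiently small fixed $\omega>0$, almost all large networks synchronize locally. If the stages shared one random graph, the limiting exponent would be $-\omega(d-2\sqrt{d-1})$. For $n=d=3$ the two rates are about $1.11\,\omega$ and $0.17\,\omega$.

Independent graphs can also destroy uniformity. Consider the Stuart--Landau oscillator $\dot r=r(1-r^2)$, $\dot\vartheta=\omega_0-cr^2$, with $c\ne0$ and $c\ne\omega_0$. In Cartesian coordinates,
\[
\int_0^1vv^{*T}dt=\frac12\begin{bmatrix}1&c\\-c&1\end{bmatrix}.
\]
This matrix is not scalar and has trace $1$, so a linear change of components makes its diagonal $(3,-2)$. Couple these two components with equal weights $\omega$.

On a common connected graph, all transverse exponents are negative. On independent cubic graphs, the norm in Corollary \ref{weak} is at least $(\sum_g\pi_g^2)^{1/2}=\omega\sqrt{39}$. Hence $\Lambda\ge(\sqrt{39}-3)\omega+o(\omega)$, which is positive for small $\omega$. The oscillation is then unstable on almost all large networks, although the two components have the same degree and the same diffusion rate.

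\section{Conclusion}
For analytic systems in which every component diffuses over its own independent random regular graph, we have shown that the transverse Floquet exponent has a deterministic limit and that one compartment suffices to characterize it. The result is local, and the size of the basin of attraction is not estimated. We have not treated chaotic orbits or irregular graphs. If (\ref{span}) fails, as when some components do not diffuse, the upper bound still holds, and the proof gives convergence whenever $\sup_{|z|>\rho}\theta(z)=1$. Whether this extra condition can be removed is open.

\end{document}
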